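# Leader Ranking for Coherence and Convergence Rate in One-Dimensional Networks and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the agents of a consensus network can be ranked once so that, for every $k$, the first $k$ agents are nearly optimal leaders for both coherence and convergence rate. For weighted paths and rings, we compute in $O(n\log n)$ operations a ranking that is within an absolute constant factor of optimal for every $k$ and for every eigenvalue of the grounded Laplacian. For an arbitrary weighted graph, we compute in polynomial time a ranking with factor $O(\ell)$, where $\ell$ is the largest number of leaves in a spanning tree. This order is tight in every family of graphs closed under subdividing edges. Such a family therefore admits constant-factor rankings exactly when $\ell$ is bounded on it.

## I. Introduction

We consider leader-follower consensus systems in which the number of leaders is not known in advance. Leaders hold a reference state, and followers track it using relative measurements. Two standard performance measures are the *coherence*, which is the total steady-state variance of the followers under noise, and the *convergence rate*.

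Patterson, McGlohon and Dyagilev [1] showed that, in weighted paths and rings, the best $k$ leaders for either measure can be found in polynomial time. Their examples also show that the optimal sets are not nested in $k$ and differ between the two measures. An operator who acquires one more leader may thus have to relocate all the others. The greedy algorithm never relocates a leader, but its convergence rate in the experiments of [1] is poor. This suggests a question: is the loss due to the greedy rule, or must every nested choice of leaders incur it?

Earlier guarantees do not settle this. For coherence, supermodularity bounds the error of the greedy algorithm [2], [3], but with an additive term that can be much larger than the optimum. Maximizing the convergence rate is NP-hard in general graphs, and scalable heuristics are given in [4]. For one fixed $k$, rank-revealing factorizations [5] yield a leader set within a factor $1+k(n-k)$ of optimal for every eigenvalue. To our knowledge, no multiplicative guarantee independent of $n$ has been published for nested leader sets, even in paths.

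We show that the answer is governed by the *maximum leaf number* $\ell(G)$, the largest number of leaves in a spanning tree of $G$. Paths and rings are the graphs with $\ell=2$. In these graphs, one ranking is within a constant factor of optimal for all $k$ and both measures (Theorem 1), while the greedy algorithm can lose a factor of order $n$. In any graph, one ranking achieves the factor $O(\ell)$, whatever the size and the edge weights (Theorem 2). A factor $\ell$ cannot be avoided (Theorem 3). No extra leaders are used in these comparisons.

The connection with facility location pointed out in [1] guides our approach. Mettu and Plaxton [6] proved that the metric $k$-median problem has nested constant-factor solutions. We use the projection method for that problem due to Chrobak et al. [7] and Lin et al. [8], and our lower bound adapts the star example of [6], [7]. The main work is to find a metric cost that controls the convergence rate and is itself controlled by the Laplacian spectrum. This requires a localization inequality for effective resistance balls with no logarithmic loss, in the spirit of the decompositions in [9]. Our rule for paths and rings resembles the decimation rules used heuristically for disordered mass-spring networks [10], [11].

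Section II states the problem. Sections III and IV treat one-dimensional and general graphs, respectively. Section V gives the extremal examples, and Section VI concludes.

## II. Problem Formulation

### A. System Model

Let $G=(V,E)$ be a connected undirected graph with $n\ge3$ nodes and edge weights $W_{uv}>0$. The *length* of an edge is $1/W_{uv}$. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and quadratic form
$$\mathcal E(f)=\sum_{\{u,v\}\in E}W_{uv}\,(f(u)-f(v))^2 .$$
For $D\subseteq V$, let $L_D$ be the principal submatrix indexed by $D$, and let $\lambda(D)$ be its smallest eigenvalue. Thus $\mathcal E(f)\ge\lambda(D)\|f\|^2$ for every $f$ supported in $D$. As in [1], the convergence rate and the coherence of a nonempty leader set $S\ne V$ are
$$C(S)=\lambda(V\setminus S),\qquad R(S)=\tfrac12\operatorname{tr}\big(L_{V\setminus S}^{-1}\big).$$
Adding leaders does not decrease $C$.

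### B. The Leader Ranking Problem

A *ranking* is a chain $S_1\subset\dots\subset S_n=V$ with $|S_k|=k$. It is *$\kappa$-competitive* if
$$C(S_k)\ge C(S)/\kappa\quad\text{and}\quad R(S_k)\le\kappa R(S)\qquad\text{whenever }1\le|S|\le k<n .$$

**Problem Statement.** Find a $\kappa$-competitive ranking with $\kappa$ as small as possible.

Because the sets are nested, it is enough to compare the convergence rate with the spectrum of $L$.

**Proposition 1.** *Suppose that*
$$C(S_k)\ge\lambda_{k+1}/\kappa\qquad\text{for }k=1,\dots,n-1. \tag{1}$$
*Then, for $1\le|S|\le k<n$ and $1\le j\le n-k$, the $j$th smallest eigenvalues satisfy*
$$\lambda_j(L_{V\setminus S_k})\ \ge\ \lambda_{k+j}/\kappa\ \ge\ \lambda_j(L_{V\setminus S})/\kappa .$$
*In particular, the ranking is $\kappa$-competitive.*

*Proof.* Deleting $j-1$ rows and columns from $L_{V\setminus S_k}$ gives $L_{V\setminus S_{k+j-1}}$. By Cauchy interlacing, $\lambda_j(L_{V\setminus S_k})\ge C(S_{k+j-1})\ge\lambda_{k+j}/\kappa$. Interlacing also gives $\lambda_j(L_{V\setminus S})\le\lambda_{k+j}$. Take $j=1$ for $C$, and sum the reciprocals for $R$. ∎

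We will bound $C$ with the following form of Hardy's inequality.

**Proposition 2.** *Let $\Gamma$ be a symmetric matrix with $0\le\Gamma_{uv}\le\Gamma_{vv}$ for all $u,v$. If, for every $r>0$, at most $\beta/r$ diagonal entries are at least $r$, then $\|\Gamma\|\le4\beta$.*

*Proof.* Sort the diagonal in decreasing order. Then $\Gamma_{ii}\le\beta/i$, so $\Gamma_{ij}\le\beta/\max(i,j)$. Since $\sum_{j\ge1}j^{-1/2}/\max(i,j)\le4i^{-1/2}$, the Schur test gives the claim. ∎

## III. Leader Ranking in Path and Ring Graphs

In this section, distances are lengths measured along the path or ring, and "right" on a ring means clockwise.

The algorithm starts with every node as a leader and demotes one leader per step. Each leader $s$ owns a *cluster* of $m_s$ consecutive nodes, consisting of $s$, a left *wing* and a right wing. The *gap* on a side of $s$ is the distance to the next leader on that side. It is infinite if there is no such leader on a path, and it is the circumference if $s$ is the only leader on a ring.

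> **Algorithm 1.** Set $S_n=V$, with all wings empty. For $k=n-1,\dots,1$:
> 1. Choose $u\in S_{k+1}$ and a side of $u$, with gap $d$, that minimize $m_ud$. Call this minimum the *cost* $t_k$.
> 2. Let $s$ be the next leader on that side. Append the cluster of $u$ to the wing of $s$ that faces this gap.
> 3. Set $S_k=S_{k+1}\setminus\{u\}$.

Let $\gamma$ be the other gap of $u$. By minimality, just before the merge,
$$m_u\le m_s\qquad\text{and}\qquad d\le\gamma. \tag{2}$$
The cluster sizes and gaps of surviving leaders never decrease, so successive costs never decrease. The next two propositions compare $t_k$ with the two sides of (1).

**Proposition 3.** $C(S_k)\ge1/(16t_k)$.

*Proof.* Consider a node in a wing of a leader $s$, at distance $x$ from $s$. Let $p$ be the number of nodes in this wing at distance at least $x$. Let $g$ be the gap on this side, and let $\theta$ be the cost of the latest step that enlarged the wing. We show by induction on the steps that
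$$\frac{xp}{\theta}+\frac{2p}{m_s}+\frac{2x}{g}\le4. \tag{3}$$
Increasing $m_s$ or $g$ preserves (3), so only the enlarged wing needs checking.

Suppose that $u$ is merged into $s$ from the right. Write $m=m_u$ and $M=m_s$ for the sizes before the merge, and $t=md$ for the cost. The new size is $M+m\ge2m$, and the new gap is $d+\gamma\ge2d$. We read $1/\infty$ as $0$. There are three cases.

*Case 1: the node is $u$ or lies in the left wing of $u$.* Then $x\le d$ and $p\le m$, so each term of (3) is at most $1$.

*Case 2: the node lies in the right wing of $u$.* Let $x,p,\theta$ be its values in that wing. The step of cost $\theta$ merged a cluster of some size $m_1$ into the cluster of $u$, which then had some size $m_0\le m-m_1$. We have $\theta\le m_1\gamma$, and minimality at that step gives $\theta\le m_0d$. Hence $\theta(1/\gamma+1/d)\le m$. Equivalently, $\theta\le(1-\tau)t$ with $\tau=d/(d+\gamma)$. The new left side of (3) is
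$$\frac{(d+x)p}{t}+\frac{2p}{M+m}+\frac{2(d+x)}{d+\gamma}\ \le\ (1-\tau)\Big(\frac{xp}{\theta}+\frac{2p}{m}+\frac{2x}{\gamma}\Big)+\tau\Big(\frac{2p}{m}+2\Big)\ \le\ 4 .$$

*Case 3: the node lies in the old right wing of $s$.* Let $x,p,\theta$ be its old values. The step of cost $\theta$ demoted a leader at some distance $d_1<d$ from $s$, so $\theta\le Md_1$. At that time the left gap of $u$ was at most $d-d_1$, so minimality gives $\theta\le m(d-d_1)$. Hence $\theta(1/M+1/m)\le d$. Equivalently, $\theta\le(1-\tau)t$, now with $\tau=m/(M+m)$. The new left side of (3) is
$$\frac{x(p+m)}{t}+\frac{2(p+m)}{M+m}+\frac{2x}{d+\gamma}\ \le\ (1-\tau)\Big(\frac{xp}{\theta}+\frac{2p}{M}+\frac{2x}{d}\Big)+\tau\Big(\frac{2x}{d}+2\Big)\ \le\ 4 .$$

This proves (3). When $k$ leaders remain, it gives $p\le4t_k/x$. Regard a wing as a separate path grounded at its leader. Its inverse grounded Laplacian has entries $\min(x_v,x_{v'})$, so it has norm at most $16t_k$ by Proposition 2. The wings cover all followers and use disjoint sets of edges. Therefore $\|f\|^2\le16t_k\,\mathcal E(f)$ whenever $f$ vanishes on $S_k$. ∎

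**Proposition 4.** $\lambda_{k+1}\le64/t_k$.

*Proof.* Consider the state with leader set $S_{k+1}$. On each side of a leader $s$, define the *outpost* to be the leader most recently merged into $s$ from that side, or $s$ itself if there is none. The *core* of $s$ is the arc through $s$ between its two outposts, including both.

We first show that the core has at least $m_s/4$ nodes. Remove from the cluster of $s$ the last cluster appended on each side. The remaining $m_0$ nodes lie in the core. By (2), the earlier of the removed clusters has at most $m_0$ nodes, and the later has at most $2m_0$. Thus $m_s\le4m_0$.

Next, consider a finite gap $g$ between consecutive leaders $s$ and $s'$. Let their outposts $u,u'$ in this gap be at distances $a,b$ from $s,s'$, respectively. We claim that $g-a-b\ge g/4$. This is clear if $a=b=0$. Otherwise, by symmetry, assume that $a>0$ and that either $b=0$ or $u'$ was demoted before $u$. Applying (2) to the demotion of $u$ gives $a\le g-a$. If $b>0$, then $u$ was still a leader when $u'$ was demoted, so (2) gives $b\le g-a-b$. In both cases, $g-a-b\ge(g-a)/2\ge g/4$.

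Now let $f$ take an arbitrary constant value $y_s$ on the core of each $s$. Extend $f$ linearly in distance between consecutive cores, and by constants beyond the extreme cores of a path. These functions form a space of dimension $k+1$. Every gap $g$ of $s$ satisfies $m_sg\ge t_k$, so
$$\mathcal E(f)\le\sum_{\text{finite gaps}}\frac{8(y_s^2+y_{s'}^2)}{g}\le\frac{16}{t_k}\sum_sm_sy_s^2\le\frac{64}{t_k}\|f\|^2 .$$
The Courant–Fischer theorem completes the proof. ∎

**Theorem 1.** *For a weighted path or ring, Algorithm 1 finds a ranking that satisfies (1) with $\kappa=1024$, using $O(n\log n)$ operations.*

*Proof.* The guarantee follows from Propositions 3 and 4. For the complexity, keep the leaders in a doubly linked list and their candidate costs in a heap. Only the cluster sizes need to be stored. Each step changes the data of at most two surviving leaders and takes $O(\log n)$ operations. ∎

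## IV. Leader Ranking in General Graphs

Let $G$ be arbitrary, and write $\ell=\ell(G)$. We first reduce the problem to controlling a cost $\Phi$ defined by the effective resistance metric. We then find a set of small cost at each spectral scale, and finally make these sets nested.

### A. Resistance Geometry

Let $\rho(u,v)$ be the effective resistance, and let $\rho(v,A)=\min_{a\in A}\rho(v,a)$. Write $B(A,r)=\{v:\rho(v,A)\le r\}$ and $B(s,r)=B(\{s\},r)$. A set is *$r$-separated* if its pairwise resistances exceed $r$. We use four standard facts [12], [13].

* **(E1)** The function $\rho$ is a metric, and $\rho(u,v)$ is at most the length of any path from $u$ to $v$. Also, $(f(u)-f(v))^2\le\rho(u,v)\,\mathcal E(f)$ for all $f$.
* **(E2)** The matrix $\Gamma=L_{V\setminus A}^{-1}$ satisfies $0\le\Gamma_{uv}\le\Gamma_{vv}\le\rho(v,A)$.
* **(E3)** The function that is $1$ at $s$, $0$ at $s'$ and harmonic elsewhere has value $\frac12+\frac{\rho(v,s')-\rho(v,s)}{2\rho(s,s')}$ at $v$.
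* **(E4)** The Schur complement of $L$ onto $X\subseteq V$ is a Laplacian with weights $W^X_{uv}\ge W_{uv}$ and the same effective resistances. Foster's theorem gives $\sum_{\{u,v\}\subseteq X}W^X_{uv}\rho(u,v)=|X|-1$. The weighted degree of $s$ in this network is $\mathcal E(h_s)$, where $h_s$ is $1$ at $s$, $0$ on $X\setminus\{s\}$ and harmonic elsewhere.

Let $K$ be the set of nodes that do not have exactly two neighbors. Bankevich and Karpov [14, Thm. 1] proved that a connected graph with at least two nodes has a spanning tree with at least $(|K|-2)/4+2$ leaves. Hence $|K|\le4\ell$. Call a nonempty set $Z$ a *frame* if $K\subseteq Z\subseteq V$ and $|Z|\le5\ell$.

Let $Z$ be a frame and $T$ a spanning tree. Since $\sum_v\max(\deg_Tv-2,0)\le\ell-2$, the number of components of $G-Z$ is at most
$$1+\sum_{z\in Z}(\deg_Tz-1)\le|Z|+\ell-1\le6\ell .$$
Each component is a path attached to $Z$ by two edges. An *arm* is such a path, with both attaching edges, traversed from one of its two ends. There are at most $12\ell$ arms. The *depth* of a node on an arm is the length of the arm up to that node.

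For $v\notin Z$, let $\delta(v)$ be the smaller of its two depths. The piecewise linear function that is $1$ at $v$ and $0$ outside the component of $v$ has energy at most $2/\delta(v)$. So (E1) gives
$$\rho(v,Z)\le\delta(v)\le2\rho(v,w)\quad\text{for every $w$ outside the component of $v$ in }G-Z. \tag{4}$$

**Proposition 5.** *Let $Z$ be a frame, let $r>0$, and let $q\ge1$ be an integer.*

*(a) An $r$-separated subset of $B(Z,qr)$ has at most $29q\ell$ nodes.*

*(b) If $f:V\to[0,1]$ is supported in $B(Z,2r)$ and $|f(u)-f(v)|\le2\rho(u,v)/r$ for all $u,v$, then $\mathcal E(f)\le226\ell/r$.*

*Proof.* (a) By (4), each node of $B(Z,qr)\setminus Z$ has depth in $(0,2qr]$ on some arm. This part of an arm contains at most $2q$ nodes of an $r$-separated set. The total is at most $5\ell+24q\ell$.

(b) An edge $\{u,v\}$ contributes at most $2W_{uv}\rho(u,v)/r$ to $\mathcal E(f)$. By (E4), the edges within $Z$ contribute at most $10\ell/r$ in total. By (4), every other contributing edge starts at depth at most $4r$ on some arm.

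By (E1), an edge of length $a$ contributes at most $\min(2/r,\,4a/r^2)$. On one arm, the edges starting at depth at most $4r$, except the last, have total length at most $4r$. Each arm therefore accounts for at most $16/r+2/r$, and $10+12\cdot18=226$. ∎

### B. Reduction to a Metric Cost

For nonempty $A\subseteq V$, define
$$\Phi(A)=\sup_{Z\text{ a frame},\ r>0}\ r\,\big|\{v\in B(Z,r):\rho(v,A)\ge r\}\big| .$$
Note that $\Phi(V)=0$. For nonempty $O\subseteq V$, a *projection of $O$ onto $A$* is obtained by replacing each node of $O$ with a nearest node of $A$.

**Proposition 6.** *(a) If $A\ne V$, then $C(A)\ge1/(928\,\Phi(A))$.*

*(b) If $A'$ is a projection of $O$ onto $A$, then $\Phi(A')\le261\,(\Phi(O)+\Phi(A))$.*

*Proof.* For every frame $Z$ and integer $q\ge1$, we have
$$\big|\{v\in B(Z,qr):\rho(v,A)\ge r\}\big|\le29q\,\Phi(A)/r. \tag{5}$$
To see this, take a maximal $r$-separated subset $Y$ of $B(Z,qr)$, so that $B(Z,qr)\subseteq B(Y,r)$. By Proposition 5(a), $Y$ splits into at most $29q$ groups of at most $\ell$ nodes. Adding $K$ to a group gives a frame, and the definition of $\Phi$ applies to each of these frames.

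(a) Let $F$ be a component of $G-A$, and let $\partial F\subseteq A$ be its set of neighbors. Attach the nodes of $\partial F$ as leaves to a spanning tree of $F$. Extending this tree to a spanning tree of $G$ does not reduce the number of leaves, so $|\partial F|\le\ell$. Hence $Z=K\cup\partial F$ is a frame.

For $v\in F\setminus Z$, the component of $v$ in $G-Z$ lies in $F$ and so misses $A$. By (4), $\rho(v,Z)\le2\rho(v,A)$ for all $v\in F$. Applying (5) with $q=4$, at most $116\,\Phi(A)/r$ nodes of $F$ satisfy $r\le\rho(v,A)<2r$. Summing over $r,2r,4r,\dots$, at most $232\,\Phi(A)/r$ nodes of $F$ satisfy $\rho(v,A)\ge r$.

Now (E2) and Proposition 2 give $\|L_F^{-1}\|\le928\,\Phi(A)$. This proves (a), because $L_{V\setminus A}$ is block diagonal with blocks $L_F$.

(b) As in [7], the triangle inequality gives $\rho(v,A')\le2\rho(v,O)+\rho(v,A)$. So $\rho(v,A')\ge r$ implies $\rho(v,O)\ge r/3$ or $\rho(v,A)\ge r/3$. Apply (5) to $O$ and to $A$, with radius $r/3$ and $q=3$. ∎

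### C. Selecting Leaders at One Scale

The next proposition turns eigenvalue bounds on small balls into a global inequality. Its proof peels off one ball at a time, using a discrete form of the IMS localization formula [15].

**Proposition 7.** *Let $\eta,r>0$, and let $f:V\to[0,1]$ have support $D$. Suppose that $\lambda(B(s,r))\ge\eta$ for all $s\in D$, and that every $(r/32)$-separated subset of $D$ has at most $P$ nodes. Then*
$$\eta\|f\|^2\le\mathcal E(f)+80P/r .$$

*Proof.* We use induction on the integer $P$. The claim is trivial if $D$ is empty, which covers $P=0$. For nonempty $D$, we first construct $s\in D$ and $\alpha:V\to[0,\pi/2]$ with
$$\alpha=\pi/2\ \text{ on }B(s,r/32),\qquad\alpha=0\ \text{ on }D\setminus B(s,r),\qquad\mathcal E(\alpha)\le80/r. \tag{6}$$

Let $X$ be a maximal $r$-separated subset of $D$. If $X=\{s\}$, then $D\subseteq B(s,r)$, and we take $\alpha\equiv\pi/2$. Otherwise, (E4) gives $\sum_{s\in X}\mathcal E(h_s)\le2(|X|-1)/r$. Choose $s\in X$ with $\mathcal E(h_s)\le2/r$. By (E1), $h_s\ge3/4$ on $B(s,r/32)$.

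If $v\in D\setminus B(s,r)$, then by maximality some $s'\in X$ has $\rho(v,s')\le r<\rho(v,s)$. By the maximum principle, $h_s$ is at most the function in (E3), so $h_s(v)<1/2$. Let $\alpha$ be $2\pi(h_s-1/2)$ truncated to $[0,\pi/2]$. Then $\mathcal E(\alpha)\le8\pi^2/r$, and (6) holds.

Split $f$ into $f_1=f\sin\alpha$ and $f_2=f\cos\alpha$, so that $\|f\|^2=\|f_1\|^2+\|f_2\|^2$. On each edge,
$$\sum_{i=1}^2(f_i(u)-f_i(v))^2=(f(u)-f(v))^2+2f(u)f(v)\big(1-\cos(\alpha(u)-\alpha(v))\big).$$
The last term is at most $(\alpha(u)-\alpha(v))^2$. Hence
$$\mathcal E(f_1)+\mathcal E(f_2)\le\mathcal E(f)+80/r. \tag{7}$$

Since $f_1$ is supported in $B(s,r)$, we have $\eta\|f_1\|^2\le\mathcal E(f_1)$. The support of $f_2$ lies in $D\setminus B(s,r/32)$. Its $(r/32)$-separated subsets have at most $P-1$ nodes, because $s$ can be added to any of them. By induction, $\eta\|f_2\|^2\le\mathcal E(f_2)+80(P-1)/r$. Add these two bounds and use (7). ∎

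For $\eta>0$, define a leader set $O(\eta)$ as follows. Among the at most $n^2$ balls $B(s,\rho(s,v))$ with $s,v\in V$, list those with $\lambda(B)<\eta$ in nondecreasing order of radius. Scan the list, and keep a ball if it is disjoint from all balls already kept. Let $O(\eta)$ be the set of centers of the kept balls. It is nonempty, since $V$ is a ball and $\lambda(V)=0$.

**Proposition 8.** *The set $O=O(\eta)$ satisfies $\lambda_{|O|}\le2\eta$ and $\Phi(O)\le c_1\ell/\eta$, where $c_1=3\cdot10^6$.*

*Proof.* Each kept ball supports a unit vector $f_i$ with $\mathcal E(f_i)<\eta$. The supports are disjoint, so each edge meets at most two of them. Hence $\mathcal E(\sum y_if_i)\le2\sum y_i^2\mathcal E(f_i)\le2\eta\sum y_i^2$. The Courant–Fischer theorem gives the first claim.

A ball $B(s,a)$ with $\lambda(B(s,a))<\eta$ equals a listed ball of radius at most $a$. It therefore meets a kept ball of radius at most $a$. Thus
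$$\lambda(B(s,a))<\eta\quad\Longrightarrow\quad\rho(s,O)\le2a. \tag{8}$$

Fix a frame $Z$ and $r>0$. Let $f(v)$ be
$$\min\{\,2-\rho(v,Z)/r,\ \ 2\rho(v,O)/r-1\,\}$$
truncated to $[0,1]$. Then $f=1$ on the set counted in the definition of $\Phi(O)$, and $\mathcal E(f)\le226\ell/r$ by Proposition 5(b).

Every $s$ in the support of $f$ has $\rho(s,O)>r/2$, so $\lambda(B(s,r/4))\ge\eta$ by (8). The support lies in $B(Z,2r)$. By Proposition 5(a), its $(r/128)$-separated subsets have at most $29\cdot256\,\ell$ nodes. Proposition 7, with radius $r/4$, now gives
$$r\|f\|^2\le(226+320\cdot29\cdot256)\,\ell/\eta\le c_1\ell/\eta .$$
Taking the supremum over $Z$ and $r$ proves the second claim. ∎

### D. Nesting the Scales

> **Algorithm 2.** Set $A_0=V$ and $\eta_0=\operatorname{tr}L$.
> 1. For $i=1,2,\dots$, set $\eta_i=\eta_{i-1}/522$, and let $A_i$ be a projection of $O(\eta_i)$ onto $A_{i-1}$. Stop when $|A_i|=1$.
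> 2. Return any ranking that contains all the nested sets $A_i$.

**Theorem 2.** *There is an absolute constant $c_0$ such that, for every connected weighted graph $G$, Algorithm 2 finds a ranking that satisfies (1) with $\kappa=c_0\,\ell(G)$. For rational weights, it runs in polynomial time.*

*Proof.* For all $i\ge0$,
$$\lambda_{|A_i|}\le2\eta_i\qquad\text{and}\qquad\Phi(A_i)\le522\,c_1\ell/\eta_i. \tag{9}$$
Both bounds hold for $i=0$. For $i\ge1$, the first follows from $|A_i|\le|O(\eta_i)|$ and Proposition 8. The second follows by induction from Propositions 6(b) and 8:
$$\Phi(A_i)\le261\Big(\frac{c_1\ell}{\eta_i}+\frac{522\,c_1\ell}{\eta_{i-1}}\Big)=\frac{522\,c_1\ell}{\eta_i}.$$
By (9), the algorithm stops no later than the first $i$ with $2\eta_i<\lambda_2$.

Given $1\le k<n$, let $i$ be the first index with $|A_i|\le k$. Then $i\ge1$, $A_i\subseteq S_k$ and $|A_{i-1}|\ge k+1$. Hence $\lambda_{k+1}\le2\eta_{i-1}=1044\,\eta_i$. By Proposition 6(a) and (9),
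$$C(S_k)\ge C(A_i)\ge\frac{\eta_i}{928\cdot522\,c_1\ell}\ge\frac{\lambda_{k+1}}{c_0\ell},$$
where $c_0=928\cdot522\cdot1044\,c_1$.

For the complexity, the bound $\lambda_2\ge n^{-2}\min_{\{u,v\}\in E}W_{uv}$ shows that the number of rounds is polynomial in the input length. The resistances are computed once. Each round tests at most $n^2$ rational matrices $L_B-\eta_iI$ for positive semidefiniteness, then performs one scan and one projection. The algorithm never computes $\ell$ or $\Phi$. ∎

## V. Extremal Examples

### A. A Matching Lower Bound

A *subdivision* of a graph is obtained by inserting nodes into its edges.

**Theorem 3.** *Every connected graph $G$ with $n\ge3$ nodes has a weighted subdivision on which no ranking is $\ell(G)$-competitive, even for the convergence rate alone.*

*Proof.* Take a spanning tree with $\ell=\ell(G)$ leaves, and call its $M=n-\ell\ge1$ inner nodes the *hub*. Fix an integer $m>M$, and insert $m-1$ nodes into the tree edge at each leaf. A leaf and its inserted nodes form a *limb*. Give weight $1$ to the $\ell$ tree edges between the hub and the limbs, weight $\omega$ to the other tree edges, and weight $1/\omega$ to all remaining edges.

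For $1\le|S|\le\ell$, we have
$$\lim_{\omega\to\infty}C(S)=\min_y\ \frac{\sum_{i=1}^{\ell}(y_i-y_0)^2}{My_0^2+m\sum_{i=1}^{\ell}y_i^2}. \tag{10}$$
Here $y_0$ is a value on the hub, $y_i$ is a value on limb $i$, and $y\ne0$ must vanish on the parts that meet $S$. Functions constant on each part give the upper bound in (10). For the lower bound, unit eigenvectors for $C(S)$ have bounded energy, so their limit points are constant on each part.

*Suppose the ranking starts in a limb.* Put $y=0$ on that limb, $y=1$ on the other limbs, and $y_0=1-1/\ell$. This shows that the limit of $C(S_1)$ is less than $1/(\ell m)$. A single leader in the hub achieves $1/m$.

*Suppose the ranking starts in the hub.* Then $S_\ell$ misses some limb, so the limit of $C(S_\ell)$ is at most $1/m$. One leader in each limb achieves $\ell/M>\ell/m$.

In both cases the limiting ratio exceeds $\ell$. There are finitely many leader sets, so one sufficiently large $\omega$ works for all rankings. ∎

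Theorems 2 and 3 together answer the question for every family that, like the paths and the rings, is closed under subdivision.

**Corollary 1.** *Let $\mathcal F$ be a family of connected graphs closed under subdivision, and let $\ell^*=\sup_{G\in\mathcal F}\ell(G)$. Let $\kappa^*$ be the infimum of the factors $\kappa$ for which every weighted graph in $\mathcal F$ has a $\kappa$-competitive ranking. Then*
$$\ell^*\le\kappa^*\le c_0\,\ell^* .$$

For example, no constant factor is possible for trees of maximum degree three. In the unweighted star, the quotient in (10) is exact with $M=m=1$, and the same two cases give a loss of at least $n-1$. The worst-case factor over all $n$-node networks is therefore $\Theta(n)$.

### B. Comparison with the Greedy Algorithm

Apply the construction above to the three-node path. The result is a path with $n=2m+1$ nodes whose hub is the middle node. The limiting values as $\omega\to\infty$ are as follows.

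| Leader set | $C$ | $2R$ |
|---|---|---|
| The hub | $1/m$ | $2m$ |
| One limb node | less than $1/(2m)$ | $2m+1$ |
| The hub and one limb node | $1/m$ | $m$ |
| One node in each limb | $2$ | $1/2$ |

For either measure and large $\omega$, the greedy algorithm selects the hub first. At $k=2$, its loss then tends to $2m=n-1$. Algorithm 1 stays within a constant factor on the same paths, so this unbounded loss is caused by the greedy rule and not by nesting.

## VI. Conclusion

In weighted paths and rings, one ranking of the agents is within a constant factor of optimal for every number of leaders and every grounded eigenvalue. In general graphs the factor is $O(\ell)$, and this order is tight in every family closed under subdivision.

We have not optimized the constants. The best factor for paths and rings lies between $2$ and $1024$. Our value of $c_0$ is about $1.5\cdot10^{15}$, so Theorem 2 determines the order of growth but is not a practical numerical bound. Our lower bound concerns the convergence rate, and we have not determined the best factor for coherence alone in general graphs.
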